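# DUALITY AND DECIDABILITY IN CONVEX-CONCAVE INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

The min-max programs of Balas [1] are studied without his separability assumption, under convexity assumptions which extend to the integer variables. No boundedness, closedness or constraint qualification is required. For a quasi-concave-convex kernel, the all-integer problem with $m$ minimizing variables has an exact dual, attained by $2^m$ generalized integer points. Suppose further that the kernel is semialgebraic and convex in the minimizing variables, and that the total number of variables is fixed. Then the mixed-integer problem can be solved exactly in polynomial time, with an exponent which we do not estimate. This extends the theorem of Khachiyan and Porkolab from minimization to min-max. With a third level of optimization the problem is undecidable, even for a bilinear kernel with convex constraints and a fixed number of variables.

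## 1. Introduction

In [1] Balas extended the symmetric dual programs of Dantzig, Eisenberg and Cottle [2] by letting some variables of each side range over arbitrary sets, such as the integers. When all variables are integer, his two problems are

$$\text{(P)}\quad z=\inf_{u\in\mathbb Z^m}\ \sup_{x\in\mathbb Z^n}K(x,u),\qquad\qquad \text{(D)}\quad w=\sup_{x\in\mathbb Z^n}\ \inf_{u\in\mathbb Z^m}K(x,u).$$

His theorem, like later versions such as [3], requires $K$ to be separable. Without separability $z$ and $w$ may differ, and two questions arise: what is the exact dual of P, and can P be solved at all?

For one level of optimization, Khachiyan and Porkolab [5] extended Lenstra's theorem [4] to arbitrary convex semialgebraic sets. For two levels, polynomial algorithms in fixed dimension are known for rational polyhedra (Kannan [6], Eisenbrand and Shmonin [7]) and for piecewise linear games on polytopes [8]. The nonlinear case does not follow from [5], because $\sup_x K(x,u)$ need not be semialgebraic. Already for $K=ux-x^2$ it has infinitely many linear pieces. Thus [5] bounds neither the size of a solution of P nor that of its value.

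This paper answers both questions for concave-convex kernels. Unlike [1], it needs convexity in the integer variables, since otherwise P contains Hilbert's tenth problem. Section 2 gives the duality theorem, Section 3 the algorithm, and Section 4 some special cases and the undecidability result.

## 2. Duality without Separability

The kernel $K$ takes values in $[-\infty,+\infty]$. Convex constraints $x\in X$, $u\in U$ are included by putting $K=+\infty$ for $u\notin U$, and $K=-\infty$ for $u\in U$, $x\notin X$. A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities with integer coefficients. The kernel is semialgebraic if $\{(x,u,t):K(x,u)\le t\}$ is. Degrees are written in unary.

We use the following results.

**(R1)** If finitely many convex sets in $\mathbb R^m$ have no common integer point, then some $2^m$ or fewer of them have none (Doignon [11]).

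**(R2)** If a convex set has nonempty interior containing no integer point, then some nonzero integer linear function is bounded on it (Lovász; see [12]).

**(R3)** Real quantifiers can be eliminated, and an algebraic point of a nonempty semialgebraic set can be found, in polynomial time for a fixed number of variables [13].

**(R4)** There is an algorithm which finds an integer point of a convex semialgebraic set, or reports that none exists. It is polynomial for a fixed number of variables [5].

**(R5)** Given bounds on the degree and coefficient length of an algebraic number, its minimal polynomial can be found in polynomial time from polynomially many digits [14].

For a nonempty convex set $C$, let $T(C)$ be the largest subspace contained in $C-C$. The closure of the symmetric convex set $C-C$ is the sum of $T(C)$ and a compact set. Hence *a linear function is bounded on $C$ if and only if it vanishes on $T(C)$*. For a subspace $V$, let $\langle V\rangle$ be the smallest rational subspace containing it.

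**Definition 1.** A *triple* $\xi=(x,L,V)$ consists of a point $x\in\mathbb R^n$ and subspaces $V\subset L\subset\mathbb R^n$. It is *integral* if $x\in\mathbb Z^n$ and $L=\langle V\rangle$. A convex set $C$ *holds* $\xi$ if $C'=C\cap(x+L)$ has affine hull $x+L$ and $V\subset T(C')$. A set of triples is *convex* if, together with $(x,L,V)$ and $(x',L',V')$, it contains the mixtures

$$(\lambda x+(1-\lambda)x',\ L+L',\ V+V'),\qquad 0<\lambda<1 .$$

Thus $C$ holds $(x,0,0)$ exactly when $x\in C$. The other integral triples serve as integer points at infinity. The use of unbounded directions and their rational hulls goes back to [5].

**Lemma 1.** Let $C,C_1,C_2$ be convex.

(a) If $C$ holds an integral triple, it contains an integer point.

(b) If $C$ holds $\xi$ and $C\subset C_1\cup C_2$, then $C_1$ or $C_2$ holds $\xi$.

(c) The triples held by $C$ form a convex set.

*Proof.* Parts (a) and (b) are clear when $L=0$. Otherwise replace each set by its intersection with $x+L$.

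(a) If $C$ has no integer point, (R2) gives a nonzero rational linear function on $L$ which is bounded on $C$. It vanishes on $V$, contrary to $L=\langle V\rangle$.

(b) Suppose neither set holds $\xi$. Then each $C_i$ either has volume zero, or has a bounded linear function $a_i$ which does not vanish on $V$. Since $C$ has positive volume, the second case occurs. Choose $v\in V$ on which none of these $a_i$ vanishes. The set $C$ contains a ball, and arbitrarily long segments parallel to $v$. Half the sum of the ball and such a segment lies in $C$ and has arbitrarily large volume. But its intersection with each $C_i$ has bounded volume, a contradiction.

(c) The set $\lambda[C\cap(x+L)]+(1-\lambda)[C\cap(x'+L')]$ lies in $C$ and holds the mixture. ∎

**Definition 2.** A *point system* is a family of convex sets $W_x\subset\mathbb R^m$, $x\in\mathbb R^n$, such that each $C_u=\{x:u\notin W_x\}$ is convex. Its *solution set* is $S=\bigcap_{x\in\mathbb Z^n}W_x$.

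A *system* is a family of convex sets $W_\xi\subset\mathbb R^m$, indexed by all triples, such that each $\Omega_u=\{\xi:u\notin W_\xi\}$ is convex. Its solution set is the intersection of the $W_\xi$ over integral $\xi$.

In a point system, $C_u\subset C_{u'}\cup C_{u''}$ whenever $u$ lies between $u'$ and $u''$. By Lemma 1, the formula

$$W_\xi=\{u: C_u\text{ does not hold }\xi\}\tag{1}$$

therefore extends it to a system with the same solution set.

Fix a nonprincipal ultrafilter on the positive integers. The words "almost all" refer to it.

**Lemma 2 (Limits).** For any sequence $x_k\in\mathbb Z^n$, some integral triple is held by every convex set which contains almost all $x_k$. If only semialgebraic convex sets are considered, the triple can be taken semialgebraic.

*Proof.* Among the sets in question choose $C_0$ with $\dim C_0+\dim T(C_0)$ least. Intersecting $C_0$ with another such set changes neither its affine hull nor $V=T(C_0)$. Applying this to the affine hull of the integer points of $C_0$, we get $\operatorname{aff}C_0=x+L$ with $x$ integer and $L$ rational. Every set in question holds $(x,L,V)$.

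If $\langle V\rangle\ne L$, some integer linear function vanishes on $V$ but not on $L$. It is bounded on $C_0$, so it takes a single value on almost all $x_k$. The corresponding hyperplane would lower $\dim C_0$. Hence the triple is integral. ∎

Extend the kernel to triples by

$$K(\xi,u)=\sup\{t: C(u,t)\text{ holds }\xi\},\qquad C(u,t)=\{x:K(x,u)>t\}.$$

**Theorem 1.** Assume that

1. $K$ is quasi-concave in $x$: each $C(u,t)$ is convex.
2. $K$ is quasi-convex in $u$: each $\{u:K(x,u)\le t\}$ is convex.

Then the following statements hold.

I. *Weak Duality.* For integral $\xi$, the function $K(\xi,u)$ is quasi-convex in $u$, and $K(\xi,u)\le\sup_{x\in\mathbb Z^n}K(x,u)$.

II. *Strong Duality.* With the maximum taken over integral triples, and attained,

$$\inf_{u\in\mathbb Z^m}\ \sup_{x\in\mathbb Z^n}K(x,u)=\max_{\xi_1,\dots,\xi_{2^m}}\ \inf_{u\in\mathbb Z^m}\ \max_i K(\xi_i,u).$$

III. *Alternative.* For each real $t$, exactly one of the following holds: some integer $u$ satisfies $K(x,u)\le t$ for all integer $x$; or there are $2^m$ integral triples such that each $C(u,t)$, $u\in\mathbb Z^m$, holds one of them.

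Before the proof, we compare this with earlier results. A single integer point in place of the triples gives Balas's dual D. The number $2^m$ comes from (R1), as in the duality of Baes, Oertel and Weismantel [10] for a single minimization under regularity assumptions. It cannot be lowered: for $K=\sum_j(2x_j-1)(2u_j-1)$ on two unit cubes, every vertex $x$ is needed.

Nor can the triples be replaced by points. For $K=1-u\,|x_2-\sqrt2x_1-\tfrac12|$, $u\ge0$, we have $z=1$, while every finite set of integer points yields $-\infty$. The triple with $L=\mathbb R^2$ and $V=\mathbb R(1,\sqrt2)$ yields $1$.

*Proof of the Theorem.* For each $t$ the sets $\{u:K(x,u)\le t\}$ form a point system. The set $\{u:K(\xi,u)\le t\}$ is the intersection of the convex sets (1) over all levels $t'>t$. This and Lemma 1(a) give I, and show that the two cases of III exclude each other.

In II we may assume $z>-\infty$. Take $t_k<z$ increasing to $z$. For each integer $u\in[-k,k]^m$, the set $C(u,t_k)$ contains an integer point. By (R1) there are integer points $x_{1k},\dots,x_{2^mk}$ such that each of these sets contains one of them. Let $\xi_i$ be the triple which Lemma 2 assigns to $(x_{ik})_k$.

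Given an integer $u$ and $t<z$, there is an $i$ with $x_{ik}\in C(u,t)$ for almost all $k$. Then $C(u,t)$ holds $\xi_i$, so $K(\xi_i,u)\ge t$. This proves II. If the first case of III fails, the same argument with $t_k=t$ gives the second. ∎

**Corollary 1.** For semialgebraic $K$ satisfying 1 and 2, and rational $t$, one algorithm decides in all dimensions which case of III holds.

*Proof.* Enumerate the integer vectors $u$, testing $C(u,t)$ by (R4). In parallel, enumerate the $2^m$-tuples of semialgebraic integral triples, testing the intersection of their sets (1) by (R3) and (R4). Here $\langle V\rangle$ is found from the integer points of $V^\perp$, as in (S2) below. By the second part of Lemma 2, one of the two enumerations succeeds. ∎

## 3. Semialgebraic Kernels in Fixed Dimension

We now admit continuous variables. Write $x=(x^1,x^2)$ and $u=(u^1,u^2)$, and let

$$N=\mathbb Z^{n_1}\times\mathbb R^{n-n_1},\qquad M=\mathbb Z^{m_1}\times\mathbb R^{m-m_1},\qquad z=\inf_{u\in M}\ \sup_{x\in N}K(x,u).$$

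**Theorem 2.** Fix $n$ and $m$. For semialgebraic kernels satisfying assumptions 1 and 2, the following can be done in polynomial time.

I. *Threshold.* Given a real algebraic $t$, find $u\in M$ with $K(x,u)\le t$ for all $x\in N$, or report that none exists.

Assume in addition that

3. $K$ is convex in $u$: each $\{(u,t):K(x,u)\le t\}$ is convex.

Then the following can also be done in polynomial time.

II. *Value.* Compute $z$ exactly. It is $+\infty$, $-\infty$, or an algebraic number.

III. *Optimum.* If $z$ is finite, decide whether some $\bar u\in M$ attains it, and find one. Then decide whether some $\bar x\in N$ has $K(\bar x,\bar u)=z$, and find one.

Result (R4) is the case $n=0$ of I. The results of [6], [7] are restricted to linear data but allow constraints coupling the two levels, so they neither contain Theorem 2 nor follow from it.

The main work is to bound the size of solutions and of the value. The idea is that a very large point $x$ can be replaced by a triple of polynomial size, without changing its effect on any $u$ of polynomial size that it excludes.

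Replacing $K$ by $\sup_{x^2}K$ preserves 1, 2 and 3, so we assume $N=\mathbb Z^n$. The first lemma does not need semialgebraic data.

**Lemma 3 (Projection).** Let $S$ be the solution set of a point system, extended by (1), with $0\in\operatorname{int}S$. Let $R$ be a subspace with $T(S\cap R)=R$. Then

$$\operatorname{cl}(S+R)=\bigcap_{\xi\text{ integral}}\operatorname{cl}(W_\xi+R).$$

*Proof.* The left side is contained in the right. Let $y$ belong to the right side and let $0<\lambda<1$. It suffices to show that $\lambda^2y\in S+R$.

By averaging long segments, we see that $S\cap R$ contains, for each $j$, a ball of $R$ with radius $j$ and some centre $c_j$. If $\lambda^2y\notin S+R$, then $y_j=(1-\lambda)c_j+\lambda^2y$ lies outside $W_{x_j}$ for some integer $x_j$. For any $p\in\lambda y+R$,

$$y_j=(1-\lambda)\Big[c_j-\frac{\lambda}{1-\lambda}(p-\lambda y)\Big]+\lambda p .$$

For large $j$ the point in brackets lies in $S\subset W_{x_j}$, so $x_j\in C_p$. Lemma 2 gives one integral $\xi$ held by all these sets $C_p$. Thus $\lambda y\notin W_\xi+R$. This is impossible, since $0$ is interior to that convex set and $y$ is in its closure. ∎

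**Small objects.** The *size* of a semialgebraic set is the length of its shortest defining formula. Points, maps and systems are measured as sets or graphs, with subspaces coded by projection matrices.

To prove polynomial bounds we shall rule out sequences of counterexamples. Fix integers $\ell_k\ge2$. In Lemmas 4–8 every object is a sequence indexed by $k$, in a space of fixed dimension, and a relation between objects is asserted for almost all $k$.

An object is *small* if its size is at most $\ell_k^c$ for some constant $c$. A number or vector is *moderate* if its norm is at most some small number. It is *negligible* if its norm is less than every small positive number. A point is *near* a set if its distance from the set is negligible. We need three facts.

**(S1)** By (R3), a set defined from small objects by a fixed first-order formula is small, and a nonempty small set has a small point. A small positive number lies between $2^{-\ell_k^c}$ and $2^{\ell_k^c}$ for some $c$. Hence moderate integers are small, and a small set with interior contains a small dyadic point.

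**(S2)** By (R4), a small convex set with an integer point has a small one. Apply this repeatedly, on both sides of rational hyperplanes defining the affine hull of the points already found. It follows that the affine hull of all its integer points is spanned by small ones. In particular, for a small subspace $V$, the integer points of $V$ and of $V^\perp$ span small subspaces, and so $\langle V\rangle$ is small.

**(S3)** A moderate point $y$ near each of a fixed number of small closed sets is near their intersection. To see this, take a small closed ball containing $y$, and a small $\varepsilon>0$. By compactness there is $\delta>0$ such that every point of the ball within $\delta$ of all the sets is within $\varepsilon$ of their intersection. By (S1), $\delta$ can be taken small.

**Lemma 4 (Replacement).** Let a small system with solution set $S$ be given, and let $\xi$ be any integral triple. There is a small convex set $E\supset S$ such that

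(a) every small point of $E$ lies in $W_\xi$;

(b) every small point outside $E$ lies outside $W_\eta$ for some small integral $\eta$.

*Proof.* For a nonempty convex set $\Omega$ of triples, let $X(\Omega)$ be the set of first components. Let $L(\Omega)$ and $V(\Omega)$ be the sums of the second and of the third components. A mixture of finitely many members of $\Omega$ has both these sums as its subspaces. Mixing once more gives

$$(x,L(\Omega),V(\Omega))\in\Omega\quad\text{for all }x\text{ in the relative interior of }X(\Omega).\tag{2}$$

Write $\xi=(x^\circ,L^\circ,V^\circ)$. Among the small convex sets containing $\xi$, choose $\Omega_0$ to minimize

$$\dim L(\Omega)+\dim V(\Omega)+\dim X(\Omega)+\dim T(X(\Omega)).$$

Put $L=L(\Omega_0)$, $V=V(\Omega_0)$, $A=\operatorname{aff}X(\Omega_0)$ and $V'=T(X(\Omega_0))$. These four objects are small. By minimality, none changes when $\Omega_0$ is intersected with a small convex set containing $\xi$.

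The subspace $L^\circ=\langle V^\circ\rangle$ lies in $\langle V\rangle$, and in the span of the integer points of $L$. Both are small by (S2). Requiring the second component to lie in them is therefore a small convex condition satisfied by $\xi$. So $L$ is rational and lies in $\langle V\rangle$, that is, $L=\langle V\rangle$.

Similarly, $x^\circ$ lies in the affine hull of the integer points of $A$, which is small. So $A=x'+L'$, with $x'$ a small integer point and $L'$ rational. If $\langle V'\rangle\neq L'$, a small integer linear function $a$ vanishes on $V'$ but not on $L'$. It is bounded on $X(\Omega_0)$, by a small number. Then $a(x^\circ)$ is a small integer, and the small hyperplane $a(x)=a(x^\circ)$ would lower $\dim A$. Hence $\zeta=(x',L',V')$ is a small integral triple.

The sets $W_{(x,L,V)}$, $x\in\mathbb R^n$, form a small point system, with $C'_u=\{x:(x,L,V)\in\Omega_u\}$. Let

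$$E=\{u:C'_u\text{ does not hold }\zeta\}.$$

This set is small, and convex by Lemma 1(b). If $u\notin E$, then $C'_u$ contains an integer point $x$, so $u\notin W_\eta$ for the integral triple $\eta=(x,L,V)$. Thus $S\subset E$. If $u$ is small, $x$ can be taken small, which proves (b).

Finally, let $u$ be small and $u\notin W_\xi$. Then $\Omega_u$ is a small convex set containing $\xi$. By (2), $C'_u$ contains the relative interior of $X(\Omega_u\cap\Omega_0)$. That set has affine hull $A$, and its subspace $T$ is $V'$. So $C'_u$ holds $\zeta$ and $u\notin E$. This proves (a). ∎

Let $G_\rho$ consist of the points of $\mathbb Z^{m_1}\times2^{-\rho}\mathbb Z^{m-m_1}$ in $[-2^\rho,2^\rho]^m$. A *grid point* is a point of $G_\rho$ with $\rho=\ell_k^c$ for some integer $c$. Grid points are small. When $m_1=0$ they are the small dyadic points.

**Lemma 5.** Let $S$ be the solution set of a small system. Let $H$ be convex, not necessarily small, and suppose $H\cap S$ has no grid point. Then there are $2^m$ integral triples $\xi_i$ such that $H\cap\bigcap_iW_{\xi_i}$ has no grid point. There is also a small convex $E\supset S$ such that $H\cap E$ has none.

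*Proof.* Let $\rho_k$ be the largest integer $\rho\le\ell_k^k$ for which $H\cap S$ misses $G_\rho$. For each $c$ we have $\rho_k\ge\ell_k^c$ for almost all $k$. The set $G_{\rho_k}$ is finite, and consists of the points of a lattice in a cube. So (R1) supplies the $\xi_i$. For $E$, intersect the $2^m$ sets given by Lemma 4. ∎

Call $u^\circ\in M$ *generic* if it lies in no small hyperplane. If it lies in one, the points of $M$ in that hyperplane are the image of a set of the same form as $M$, of lower dimension, under a small injective affine map. Indeed, one either solves for a continuous coordinate, or takes a lattice basis using (S2). Systems pull back under this map. Repeating the step makes $u^\circ$ generic.

**Lemma 6 (Solutions).** Let $S$ be the solution set of a small system, and let $u^\circ\in S\cap M$. Then $S\cap M$ has a small point. If $u^\circ$ is generic, $S$ has a small interior point.

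*Proof.* We may assume that $u^\circ$ is generic and $m\ge1$.

First, every small convex set $E'\ni u^\circ$ contains a grid point. Since $u^\circ$ is generic, $E'$ has interior. Suppose the interior of its projection on the space of $u^1$ had no integer point. By (R2) and (S2), a small nonzero integer function $a(u^1)$ would be bounded on $E'$. Its value at $u^\circ$ would be a small integer, contrary to genericity. So that interior contains an integer point, and hence a small one. The fibre over this point has interior, and so contains a grid point.

Now take any small hyperplane, and let $H$ be its open side containing $u^\circ$. If $H\cap S$ had no grid point, the set $H\cap E$ of Lemma 5 would contradict the preceding paragraph. So $S$ contains $m+1$ affinely independent grid points, and their centroid is interior. ∎

**Lemma 7 (Near solutions).** Let a small system be given in which $W_\xi$ is closed for integral $\xi$. Let $F$ be a small closed convex set. Suppose a moderate point $y$ is near $F$, and near $W_\xi$ for every small integral $\xi$. Then $F\cap S$ has a small point.

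*Proof.* Let $A$ be a small affine subspace of least dimension near $y$. By (S3) the hypotheses persist when all sets are intersected with $A$ and $y$ is projected on $A$. Taking small coordinates on $A$, we may assume that $y$ is near no small hyperplane.

Suppose $F\cap S$ has no small point. Lemma 5, with $m_1=0$, gives triples $\xi_i$ such that $F\cap\bigcap_iW_{\xi_i}$ has no small dyadic point. The sets

$$W^+_\xi=\{(u,\delta):\operatorname{dist}(u,W_\xi)<\delta\}$$

form a small system, since the triples excluding $(u,\delta)$ are those in $\bigcap_{\|u'-u\|<\delta}\Omega_{u'}$. Let $E_i$ be given by Lemma 4 for this system and $\xi_i$.

For any small $\delta>0$, choose a small $u$ within $\delta/2$ of $y$. Then $(u,\delta)\in W^+_\eta$ for all small integral $\eta$, so $(u,\delta)\in E_i$ by Lemma 4(b). Thus $(y,0)$ is near each $E_i$. By (S3), $y$ is near the small convex set

$$Z=\{u\in F:(u,0)\in\operatorname{cl}E_i\text{ for all }i\}.$$

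Hence $Z$ has interior. It contains a small simplex with a small dyadic interior point $p$. Choose a small $\varepsilon>0$ such that $p$ stays inside when the vertices move by at most $2\varepsilon$.

For each vertex $v$, the set $E_i$ has a small point within $\varepsilon$ of $(v,0)$. By Lemma 4(a) this point lies in $W^+_{\xi_i}$. So $W_{\xi_i}$ has a point within $2\varepsilon$ of each vertex, and therefore contains $p$. This holds for all $i$, a contradiction. ∎

**Lemma 8 (Values).** Let $S$ be the solution set of a small point system, and let $g$ be a small affine function. If $\gamma=\sup\{g(u):u\in S\cap M\}$ is finite, then it is small.

*Proof.* **(a) Reductions.** Choose $u^\circ\in S\cap M$ with $\gamma-g(u^\circ)$ negligible, and restrict the problem so that $u^\circ$ is generic. Suppose the restricted supremum $\gamma_0$ is small. If $\gamma>\gamma_0$, then Lemma 6, with the added constraint $g>\gamma_0$, gives a small solution. Its value exceeds $\gamma_0$ by a small positive number, which is impossible. So $\gamma=\gamma_0$.

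We may therefore assume that $u^\circ$ is generic, and that $g$ is not constant. By Lemma 6, $g(u^\circ)$ exceeds some small number $t_0$. Add the constraint $g\ge t_0$. By Lemma 6 again, $S$ has a small interior point. We take it as origin in (b) and (d), where integrality plays no part.

**(b) Unbounded directions.** Let $R$ be a small subspace of greatest dimension with $T(S\cap R)=R$. We claim that every point of $S$ is at moderate distance from $R$.

The sets $\bar W_\xi=\operatorname{cl}(W_\xi+R)$ form a small system: the triples excluding a given $u$ form a nested union of intersections of sets $\Omega_{u'}$. By Lemma 3 its solution set is $\operatorname{cl}(S+R)$. The sets

$$Q_\xi=\{r:\lambda r\in\bar W_\xi\text{ for all large }\lambda\}$$

also form a small system, because $r\notin Q_\xi$ means that $\lambda r\notin\bar W_\xi$ for all large $\lambda$. For integral $\xi$ we have $0\in\bar W_\xi$, so $Q_\xi$ is the recession cone of $\bar W_\xi$ and is closed.

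If the claim fails, then $\omega y\in S+R$ for a unit vector $y\in R^\perp$ and a number $\omega>0$ which is not moderate. Let $\xi$ be small and integral. The point $(y,1/\omega)$ lies in the closed cone generated by $\bar W_\xi\times\{1\}$, whose section at height $0$ is $Q_\xi$. By (S3), $y$ is near $Q_\xi$.

Choose a signed coordinate function $e$ with $e(y)\ge1/m$, and apply Lemma 7 with $F=\{r\in R^\perp:e(r)\ge1/m\}$. We obtain a small $r\notin R$ whose positive multiples lie in $\operatorname{cl}(S+R)$. As $0$ is interior, they lie in $S+R$.

Put $R'=R+\mathbb Rr$. The difference set of $S\cap R'$ is convex and symmetric, contains $R$, and meets $\lambda r+R$ for every $\lambda>0$. It therefore equals $R'$, contrary to the choice of $R$. This proves the claim.

**(c) Integrality.** No nonzero integer function $a(u^1)$ is bounded on $S$. Such a function would vanish on $R$, and by (S2) there would be a small one vanishing on $R$. By (b) its value at $u^\circ$ would be a moderate integer, contrary to genericity.

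For $t<\sup_Sg$, the set $S\cap\{g>t\}$ contains a homothetic copy of $S$, because $g$ is bounded below on $S$. By (R2), applied to its projection on the space of $u^1$, this set meets $M$. Hence $\gamma=\sup_Sg$. So $g$ is bounded on $S$ and constant along $R$, and by (b) $\gamma$ is moderate.

**(d) The value.** Apply Lemma 5 with $m_1=0$ and $H=\{g>\gamma\}$. Put $\gamma'=\sup_Eg\ge\gamma$. No small $t$ lies strictly between $\gamma$ and $\gamma'$, since $E\cap\{g>t\}$ would then contain a small dyadic point. Thus $\gamma'$ is finite, hence small, and $\gamma'-\gamma$ is negligible.

The projection of $u^\circ$ on $R^\perp$ is moderate, lies in $S+R$, and is near $F=\{g\ge\gamma'\}$. Lemma 7, for the system $\bar W$, shows that $F$ meets $\operatorname{cl}(S+R)$. Therefore $\gamma=\gamma'$. ∎

*Proof of Theorem 2.* We return to single instances. There is a constant $c$, depending only on the dimensions, such that every point system of size at most $\ell\ge2$ has the following properties.

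(i) If $S\cap M\ne\emptyset$, it has a point of size at most $\ell^c$.

(ii) If the $W_x$ are compact, and some $y\in M$ is within $2^{-\ell^c}$ of $W_x$ for every integer $x$, then $S\cap M\neq\emptyset$.

(iii) The supremum over $S\cap M$ of an affine function of size at most $\ell$, if finite, is algebraic of size at most $\ell^c$.

Otherwise one of these would have a counterexample with $c=k$ for every $k$, and the sequence would contradict Lemma 6, 7 or 8. For (ii), use $W_{(x,L,V)}=W_x$ and $F=\{u:u^1=y^1\}$. Here $y$ is moderate because it is near a small compact set.

**Step 1: integer points in a cube.** We show how to find an integer point of $S$ in a given cube, if there is one. The cutting scheme is of a familiar kind (cf. [15]).

Let $E$ be the intersection of the cube with the sets $W_x$ found so far. Put $q=m+1$, and treat in turn the residue classes $\Gamma$ of $\mathbb Z^m$ modulo $q$. While $E\cap\Gamma$ has a point $p_0$, construct $p_1,\dots,p_d$ as follows. From a basis of the integer linear functions vanishing on all $p_i-p_0$, $i<j$, take a function $g_j$ which is not constant on $E\cap\Gamma$. Let $p_j$ maximize $|g_j(u-p_0)|$ there. Stop when no such function exists. All this is done by (R4) and bisection.

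The matrix $\big(g_j(p_i-p_0)\big)$ is triangular. Hence the simplex $\Delta$ with vertices $p_j$ has at least $1/(2^dd!)$ of the $d$-dimensional volume of $\operatorname{conv}(E\cap\Gamma)$. The point

$$p=p_0+\frac1q\sum_{j=1}^d(p_j-p_0)$$

is integer, and its barycentric coordinates are at least $1/q$. If $C_p$ has no integer point, return $p$. Otherwise find such a point $x$ by (R4), and intersect $E$ with $W_x$.

If $d=0$, the class is now exhausted. If $d>0$, some nonconstant affine function $h$ on $\operatorname{aff}\Delta$ satisfies $h\le h(p)$ on $W_x\cap\operatorname{aff}\Delta$. Let $p_j$ minimize $h$ on $\Delta$. Then $p+(\Delta-p_j)/q$ lies in $\Delta\cap\{h\ge h(p)\}$. So the volume of $\operatorname{conv}(E\cap\Gamma)$ falls by a fixed fraction.

That volume is at least $1/d!$ as long as the dimension is $d$. The number of steps is therefore polynomial. Each $x$ has polynomial size, since it is computed from the input and a point of the cube.

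**Step 2: the threshold problem.** Let $W_x=\{u:K(x,u)\le t\}$. By (i) we know a cube $B$ which meets $S\cap M$ unless that set is empty. If $m_1=m$, Step 1 finishes the proof of I.

Otherwise consider the point system $B\cap\operatorname{cl}W_x$, with compact solution set $\Sigma$. The open $\delta$-neighbourhoods of its sets again form a point system. Take $\delta$ from (ii), and run Step 1 on this enlarged system, on a grid whose continuous coordinates have mesh less than $\delta/m$. By (ii), this decides whether $\Sigma$ meets $M$. The same applies after closed linear constraints are added, or $u^1$ is restricted to a residue class modulo $q$.

By bisection, (iii) and (R5), we can now maximize linear functions exactly over each class of $\Sigma\cap M$. Maximizing the coordinates in turn produces an optimal point. As in Step 1, we obtain affinely independent points spanning the affine hull of the class.

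If some class yields $m+1$ points, their centroid lies in $M$. It is interior to $\operatorname{cl}W_x$ for every integer $x$, and so lies in $S$. Otherwise $S\cap M\cap B$ is covered by at most $q^{m_1}$ known hyperplanes. Restrict to each of them, as before Lemma 6, and repeat in lower dimension. The recursion has depth at most $m$. This proves I.

**Step 3: the value.** Under assumption 3, the sets $\{(u,t):K(x,u)\le t\}$ form a point system. By (iii), applied to $M\times\mathbb R$ and the function $-t$, a finite $z$ is algebraic of polynomial size.

A positive answer in I shows $z\le t$, and a negative answer shows $z\ge t$. Two tests beyond the size bound detect $z=\pm\infty$. Otherwise bisection and (R5) give $z$. This proves II.

For III, apply I with $t=z$ to obtain $\bar u$. For the original kernel, apply (R4) to the projection of the convex set $\{x:K(x,\bar u)\ge z\}$ on the space of $x^1$, and then (R3) to the fibre. ∎

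## 4. Special Cases

In 4.1 and 4.2 the data are semialgebraic and the total number of variables is fixed.

**4.1. Symmetric dual mixed-integer programs.** Let $X^1$ and $U^1$ be the integer points of two convex sets. Let $K$ be finite, concave in $x$ and convex in $u$, for $x^1,u^1$ in those sets and $x^2,u^2\ge0$. Put

$$z=\inf_{u^1\in U^1}\ \sup_{x^1\in X^1,\,x^2\ge0}\ \inf_{u^2\ge0}K,\qquad w=\sup_{x^1\in X^1}\ \inf_{u^1\in U^1,\,u^2\ge0}\ \sup_{x^2\ge0}K .$$

In [1] the innermost infimum is written as the maximum of $K-u^2\nabla_{u^2}K$ subject to $\nabla_{u^2}K\ge0$, $u^2\ge0$. For differentiable $K$ the two forms agree whenever the infimum is attained or equals $-\infty$. The symmetric remark applies to $w$.

**Corollary 2.** The values $z$ and $w$ can be computed exactly in polynomial time. In particular, one can decide whether $z=w$, with no separability assumption.

*Proof.* The kernel $\inf_{u^2\ge0}K$ is semialgebraic, concave in $x$ and convex in $u^1$, so Theorem 2 gives $z$. Interchanging the two sides gives $w$. ∎

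**4.2. Prices and cutting planes.** Let $X$ be convex and possibly unbounded. Let $f$ be concave on $X$, and let the vector function $F$ be convex there.

**Corollary 3.** The following can be done in polynomial time.

(a) Compute the Lagrangian bound $\inf_{u\ge0}\sup_{x\in X\cap N}[f(x)-uF(x)]$. If it is finite, find optimal real prices $u$ or show that there are none.

(b) Decide whether a rational point $y$ lies in the closed convex hull of $X\cap N$, and find a separating inequality if it does not.

*Proof.* Use Theorem 2 with $m_1=0$. In (b), take $K=u(x-y)$ on $X$, and $t=-1$. ∎

**4.3. Three levels.** Integer linear sentences with three quantifier blocks are decidable, though NP-hard in fixed dimension [9]. In the present setting they are not even decidable.

**Theorem 3.** For a certain fixed number of variables, no algorithm decides whether

$$\inf_{u}\ \sup_{x}\ \inf_{u':\,(u,u')\in U}K(x,u')$$

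equals $0$ or $+\infty$. Here all variables are integer, $K$ is bilinear, and $U$ is a closed convex set given by linear and second-order cone constraints.

*Proof.* By [16], there is a fixed system of linear equations and equations $r=pq$, in positive integer unknowns $u$, whose solvability is undecidable when one right-hand side is the input. Put the linear equations and $u\ge1$ into $U$.

For each equation $r=pq$, write $a=(1,p)$ and $b=(q,r)$. Introduce inner variables $v\in\mathbb Z^2$, $\sigma$, $\tau$, subject to

$$0\le\sigma\le1,\qquad\tau\ge0,\qquad\|v-a\|^2\le\sigma\tau,\qquad\|v+b\|^2\le(1-\sigma)\tau .$$

This convex encoding of a union is taken from [17]. Its integer solutions permit exactly $v=a$ and $v=-b$.

Let $K$ be the sum of the terms $vx$, with a separate $x\in\mathbb Z^2$ for each equation. One equation then contributes $\sup_x\min(ax,-bx)$. If $r=pq$, then $b=qa$ and the contribution is $0$. Otherwise $a$ and $b$ are independent, and it is $+\infty$. So the value is $0$ if the system is solvable, and $+\infty$ if it is not. ∎

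Finally, we note what is left open. The constant $c$ in the proof of Theorem 2 was obtained by contradiction. Thus there is a polynomial algorithm for each fixed dimension, but we have no estimate of its exponent. Only for the all-integer threshold problem, in Corollary 1, have we given one algorithm for all dimensions.
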